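\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\cN{\mathcal{N}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\rank{rank}
\DeclareMathOperator\Id{I}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Probabilistic Contrastive Principal Component Analysis\\ with an Arbitrary Background}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contrastive dimension reduction looks for structure that a foreground dataset has and a background dataset lacks. Probabilistic contrastive PCA (PCPCA) does so by dividing the foreground likelihood by a power $\gamma$ of the background likelihood. This cancels the background exactly when the foreground is a mixture of the background and a specific component of weight $\alpha=1-\gamma$. However, the resulting estimate can be arbitrarily inaccurate, and $\gamma$ is unknown. We solve both problems with no assumption on the background. Given $N$ observations per group in $\RR^D$, a polynomial-time reweighting of the objective estimates the covariance of any log-concave specific component with relative error $\widetilde O(\sqrt{D/(\alpha^2N)})$ in every direction. The bound involves no condition number, and a singular covariance has its range recovered exactly. Without a background sample, known algorithms need $D^{\mathrm{poly}(1/\alpha)}$ observations for a much weaker guarantee. For a centered Gaussian component and unknown $\gamma$, we give a rule that selects two values of $\gamma$. One of them attains the same error plus a dimension-free term $\widetilde O((\alpha^2N)^{-1/4})$. Both terms are minimax optimal up to logarithms, and no rule that returns a single estimate is consistent.
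\end{abstract}

\section{Introduction}
Principal component analysis (PCA) summarizes a dataset by its directions of largest variance. In a case-control study these are often not the directions of interest, because most of the variation among the cases also occurs among the controls. Contrastive PCA (CPCA, \citealt{abid}) therefore subtracts a multiple $\gamma$ of the \emph{background} covariance from the \emph{foreground} covariance. \citet{li} turned this into a model-based method, PCPCA, whose objective is a ratio of the likelihoods of the two datasets under one parameter. They derived its maximizer and a range of $\gamma$ in which it exists. They left open the design of general procedures for such \emph{relative likelihoods} and the treatment of non-Gaussian data.

Many contrastive methods have followed \citep{hawke}. Recent high-dimensional theory imposes a factor or spiked model on the background \citep{wu,yoon}, and criteria that avoid $\gamma$ usually do so by changing the target to a variance ratio. However, a main reason to collect a background dataset is to avoid modeling the background. This raises two questions. How accurately can a feasible algorithm recover foreground-specific variation if nothing is assumed about the background? And can the data determine $\gamma$?

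We answer both questions in the setting singled out by the relative likelihood itself. There, a fraction $\alpha$ of the foreground comes from a specific distribution, and the rest behaves like the background. An example is an experiment in which only some of the treated cells respond. The background may have no moments, may overlap the specific component, and may exceed it by a different, arbitrarily large factor in each direction.

We make three contributions. First, we give a polynomial-time algorithm that assigns a weight to each observation so that weighted PCPCA recovers the specific covariance, up to logarithms, as accurately as $\alpha^2N$ clean observations would (Theorem~\ref{thm:main}). The result covers every log-concave component and, with a larger sample, every sub-exponential one. Second, for a centered Gaussian component, we show that the smallest and the largest $\gamma$ that pass a goodness-of-fit test are the only two values one needs to consider (Theorem~\ref{thm:tune}). Third, we prove that both rates are optimal up to logarithms and that the number two cannot be reduced (Theorem~\ref{thm:lower}).

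The main difficulty is to obtain a nearly linear sample size that does not depend on the scales of the two distributions. The key step is a dichotomy (Lemma~\ref{lem:halve}): each cycle of the algorithm either discards a fixed share of the remaining weight or halves the number of directions whose scale is still unknown.

Section~\ref{sec:background} reviews PCPCA and the related work that we build on. Section~\ref{sec:closer} derives the model from the relative likelihood. Sections~\ref{sec:weighted}, \ref{sec:tune} and~\ref{sec:lower} present the estimator, the choice of $\gamma$ and the lower bounds. All proofs are given in the Appendix.

\section{Background}\label{sec:background}
\subsection{Probabilistic contrastive PCA (PCPCA)}
Let $x_1,\dots,x_n\sim P_F$ and $y_1,\dots,y_m\sim P_B$ be independent observations in $\RR^D$, with second moment matrices $C_X=\frac1n\sum_ix_ix_i^\top$ and $C_Y=\frac1m\sum_jy_jy_j^\top$. We use the parameterization in which $\gamma\in[0,1)$ is adjusted for the sample sizes. PCPCA maximizes
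\begin{equation}\label{eqn:rl}
\frac1n\sum_{i=1}^n\log p(x_i)-\frac\gamma m\sum_{j=1}^m\log p(y_j)
\end{equation}
over the densities $p=\cN(0,WW^\top+\sigma^2\Id_D)$, where $W\in\RR^{D\times d}$ and $d<D$. When the maximizer exists, it is the probabilistic PCA solution \citep{tipping} for the matrix $(C_X-\gamma C_Y)/(1-\gamma)$. That is, the $D-d$ smallest eigenvalues are replaced by their mean.

\subsection{Signed averages and two-component mixtures}
Removing a mixture component with negative weights is an established idea in particle physics \citep{pivk} and in learning from noisy or partial labels \citep{kearns,duplessis}. It gives unbiased estimates of expectations, whose variance depends on the component being removed. Estimation of the mixing weight has also been studied extensively \citep{bordes,blanchard,patra}. Slow rates are known to occur when two components of a known parametric form nearly coincide \citep{gadat}. To our knowledge, this literature gives no efficient estimator of a high-dimensional covariance matrix with a near-optimal guarantee that is uniform over the other component.

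\subsection{Estimation without a background sample}
Recovering a component of weight $\alpha<1/2$ from the foreground alone is known as list-decodable learning. For a Gaussian component, \citet{ivkov} use $D^{\mathrm{poly}(1/\alpha)}$ observations and return $2^{\mathrm{poly}(1/\alpha)}$ candidates. One of these matches the variance in every direction within a factor $\mathrm{poly}(1/\alpha)$. The spectral algorithm of \citet{dklpp} is faster, but its guarantee is not multiplicative in each direction. Even in the special case of linear regression, statistical query algorithms provably have complexity $D^{\mathrm{poly}(1/\alpha)}$ \citep{dkpps}. Theorem~\ref{thm:main} shows that a background sample of nearly linear size removes this barrier.

We borrow two algorithmic tools. The first is filtering \citep{dkklms}, in the soft form of \citet{sift}, whose invariant and whitened scores we adapt. The second is recursive preconditioning \citep{kamath}. On its own, it needs a number of rounds that grows with the logarithm of a condition number. Outlier removal has a similar dependence on bit complexity \citep{dunagan}. For learning halfspaces, \citet{forster} removed that dependence by different means, with a polynomial sample size.

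\section{A closer look at the relative likelihood}\label{sec:closer}
\subsection{Mixture interpretation of PCPCA}
The population version of \eqref{eqn:rl} is $\int\log p\,d\mu$, where $\mu=P_F-\gamma P_B$. Suppose that $\mu(A)<0$ for some set $A$. Multiplying a density by $e^{-t}$ on $A$ and renormalizing then raises the objective by at least $t|\mu(A)|$. In this case only the rigidity of the parametric family keeps the objective bounded. Otherwise $\mu=(1-\gamma)P$ for a probability measure $P$, and the objective is the ordinary log likelihood $(1-\gamma)\EE_P\log p$. We therefore work with the model
\begin{equation}\label{eqn:model}
P_F=\alpha P+(1-\alpha)P_B,\qquad \gamma^*=1-\alpha,\qquad 0<\alpha\le1,
\end{equation}
in which $P_B$ is any probability measure on $\RR^D$. We call $P$ the \emph{specific component}. The target is $\Sigma=\EE_P\,zz^\top$, which may be singular.

Although PCPCA with $\gamma=\gamma^*$ has the right target, it has no uniform guarantee. Take $\alpha<1$, $P=\cN(0,\Id_D)$ and $P_B=\cN(0,\kappa\Id_D)$, and let $\kappa\to\infty$ with $n$ and $m$ fixed. Then $\tr(C_X-\gamma^*C_Y)/\kappa$ converges in law to a variable that is almost surely nonzero. Thus the fitted covariance either does not exist or has diverging trace.

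\subsection{Loss function and assumptions}
For positive semidefinite $A$ and $B$, let
\[
\rho(A,B)=\inf\{t\ge0: e^{-t}B\preceq A\preceq e^{t}B\}=\max_v\Big|\log\frac{v^\top Av}{v^\top Bv}\Big|,
\]
with $\log(0/0)=0$. This distance satisfies the triangle inequality and is finite only if $A$ and $B$ have the same range.

We use two conditions on $P$, with a constant $K\ge1$. For all $t>0$ and all $v$ with $v^\top\Sigma v=1$,
\[
\text{(A1)}\quad P(|v^\top z|>t)\le2e^{-t/K},\qquad\qquad \text{(A2)}\quad P(|v^\top z|\le t)\le Kt.
\]
Centered Gaussians satisfy both with $K=2$. Every log-concave distribution, centered or not, satisfies both with an absolute constant $K$ \citep{borell,carbery}. It follows that a mixture of log-concave subgroups with weights at least $p$ satisfies (A1) with $K=O(p^{-1/2})$.

Throughout, $C$ and $c$ denote positive absolute constants, and
\[
N=\lfloor\min(n,m)/2\rfloor\ge3,\qquad \ell=\log N,\qquad b=\lceil C_0K^2\ell^2\rceil,
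\]
where $C_0$ is a sufficiently large absolute constant. Negative powers of singular matrices are taken on their range. Running times refer to exact real arithmetic.

\section{Weighted PCPCA}\label{sec:weighted}
\subsection{Accuracy for every background}
\begin{theorem}\label{thm:main}
Assume \eqref{eqn:model}, let $\gamma\in[0,1)$, and put
\[
\varepsilon=\frac1\alpha\Big(\sqrt{D/N}+|\gamma-\gamma^*|\Big).
\]
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $P$ satisfies (A1) and (A2), and $\varepsilon\le b^{-30}$;
\item[(ii)] $P$ satisfies (A1), and $\varepsilon\le\alpha^3b^{-13}$.
\end{enumerate}
Then, with probability at least $1-N^{-3}$, the algorithm of Section~\ref{sec:algorithm} returns a matrix $\widehat\Sigma_\gamma$ with
\[
\rho(\widehat\Sigma_\gamma,\Sigma)\le b^2\varepsilon.
\]
The algorithm is given only the data, $\gamma$, $K$ and the case. It uses $O(N^2D^2)$ arithmetic operations and $O(N)$ eigendecompositions of $D\times D$ matrices.
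\end{theorem}

See Appendix~\ref{pf:main} for the proof. When $\gamma=\gamma^*$, case (i) requires $N\ge D/\alpha^2$ up to logarithms, and Theorem~\ref{thm:lower} shows that this is necessary. Case (ii) gives the same error once $N\ge D/\alpha^8$ up to logarithms.

The estimate has the form
\begin{equation}\label{eqn:estimate}
\widehat\Sigma_\gamma=\frac{\sum_i\xi_iw_iz_iz_i^\top}{\sum_i\xi_iw_i},
\end{equation}
where the $z_i$ are observations, $w_i\in[0,1]$, and $\xi_i$ is $1$ for a foreground observation and $-\gamma$ for a background observation. The relative likelihood can therefore be kept, provided that its terms are weighted.

\begin{corollary}\label{cor:pcpca}
On the event of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] The range of $\widehat\Sigma_\gamma$ is exactly the linear span of the support of $P$.
\item[(b)] If $\Sigma=WW^\top+\sigma^2\Id_D$ with $\sigma>0$, then $\sum_i\xi_iw_i\log p(z_i)$ has a maximizer in the PCPCA family, and it satisfies $\rho(\widehat W\widehat W^\top+\widehat\sigma^2\Id_D,\Sigma)\le3b^2\varepsilon$.
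\item[(c)] If $P=\cN(0,\Sigma)$, then $\cN(0,\widehat\Sigma_\gamma)$ is within total variation distance $\sqrt D\,b^2\varepsilon$ of $P$.
\end{enumerate}
\end{corollary}

See Appendix~\ref{pf:cor} for the proof. Part (c) justifies generating foreground-specific data from the fit. If a log-concave $P$ has an unknown mean, we append a constant coordinate to every observation. Schur complements preserve the order $\preceq$, so the centered covariance is then estimated with the same relative error.

\subsection{Computing the weights}\label{sec:algorithm}
We first pool the two groups. For $i=1,\dots,N$, toss a fair coin, and set $(z_i,\xi_i)=(x_i,1)$ on heads and $(z_i,\xi_i)=(y_i,-\gamma)$ on tails. We call $\xi_i$ the \emph{sign} of $z_i$. Put
\[
a=1-\gamma,\qquad
\Lambda=\begin{cases}b^6&\text{in case (i)},\\ \lceil5/a\rceil&\text{in case (ii)},\end{cases}
\qquad R=b^6\Lambda^2,\qquad N_0=\Big\lfloor\frac N{2R}\Big\rfloor.
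\]
Fix disjoint batches of indices $T_1,\dots,T_R$ of size $N_0$. Let $T$ be their union and let $T_0$ contain the remaining indices. The algorithm looks at the points freely, but it reads the signs one batch at a time.

For weights $w_i\in[0,1]$, write
\[
|w|=\sum_iw_i,\qquad \EE_w\psi=\frac1{|w|}\sum_iw_i\psi_i,\qquad M_w=\EE_w\,zz^\top.
\]
To \emph{filter} with scores $\psi_i\ge0$ means to replace each $w_i$ by $w_i(1-\psi_i/\psi_{\max})$, where $\psi_{\max}$ is the largest score among points of positive weight. For a subspace $G\subseteq\RR^D$, put $k(w,G)=\rank M_w-\dim G$. The subspace $G$ will consist of directions whose scale has been found, and $k$ counts the others. There are three subroutines.

\paragraph{Trim$(w,U)$.} Set $w_i=0$ unless $z_iz_i^\top\preceq bD\,U$. Then, while some $v$ has $v^\top Uv=1$ and $v^\top M_wv>2b$, filter with the scores $((v^\top z_i)^2-b)_+$. Return $w$.

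\paragraph{Contract$(w)$.} Start from $w'=w$ and $U=(5/a)M_w$. Repeat the following $\lceil3\log_2N\rceil$ times, each time with the next unread batch $T_j$:
\[
w'\leftarrow\mathrm{Trim}(w',U),\qquad U\leftarrow\frac U4+\frac4{aN_0}\sum_{i\in T_j}\xi_iw_i'z_iz_i^\top.
\]
Then set $w'\leftarrow\mathrm{Trim}(w',U)$. Let $G'$ be spanned by the vectors $M_w^{-1/2}f$, where $f$ ranges over the eigenvectors of $M_w^{-1/2}M_{w'}M_w^{-1/2}$ with eigenvalue at least $2N^{-2}$. Return $(w',G',U)$.

\paragraph{Flatten$(w,G)$.} Take the next unread batch $T_j$, and repeat the following steps with this one batch.
\begin{enumerate}
\item Put $k=k(w,G)$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $M_w^{1/2}G$ in the range of $M_w$. Put $\tau_i=\|\Pi M_w^{-1/2}z_i\|^2$ for all $i\in T$.
\item In case (i) only: if $\frac2{aN_0}\sum_{i\in T_j}\xi_i\one\{\tau_i>b^5k\}>\frac12$, filter with the scores $\one\{\tau_i\le2k\}$ and return $w$.
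\item If $\EE_w(\tau-b\Lambda k)_+\le k/(b^3\Lambda)$, return $w$. Otherwise filter with the scores $(\tau_i-b\Lambda k)_+$.
\end{enumerate}

\paragraph{The estimator.}
\begin{enumerate}
\item Start with unit weights on $T$, and set $(w,G,U)\leftarrow\mathrm{Contract}(w)$.
\item While $k(w,G)>0$, run the cycle $(w,G,U)\leftarrow\mathrm{Contract}(\mathrm{Flatten}(w,G))$.
\item Run $\mathrm{Contract}(w)$ once more and keep its matrix $U$.
\item Apply Trim with this $U$ to unit weights on $T_0$. Return \eqref{eqn:estimate}, summed over $T_0$.
\end{enumerate}
The algorithm aborts if a step is undefined or if it runs out of batches.

Contract tightens an upper bound $U\succeq\Sigma$, but only by a factor polynomial in $N$. The background can be larger than $\Sigma$ by any factor, so repeating Contract could exhaust the signs. Flatten uses a single batch and can descend through any number of scales. It continues until no small set of points carries the pooled variance in the $k$ unresolved directions. After that, many of those directions can shrink only if a substantial amount of weight is discarded, and this cannot happen often.

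\begin{remark}
The two backgrounds need not agree exactly. Suppose that the non-specific part of the foreground has a density $g$ with respect to $P_B$, with $|g-1|\le\delta$. Then Theorem~\ref{thm:main} holds with $|\gamma-\gamma^*|+\delta$ in place of $|\gamma-\gamma^*|$. The only change in the proof is that the conditional mean of a sign in Lemma~\ref{lem:signs} becomes $(\gamma^*g(z_i)-\gamma)/(\gamma^*g(z_i)+1)$.
\end{remark}

\section{Choosing the parameter $\gamma$}\label{sec:tune}
We now let $\alpha$ be unknown and take $P=\cN(0,\Sigma)$, as in PCPCA, so that $K=2$. Following \citet{patra}, we judge a value of $\gamma$ by what remains after subtracting that much background. As in \citet{yatracos}, we test only in directions that separate pairs of candidates. Let $\Phi_s$ be the distribution function of $|Z|$ for $Z\sim\cN(0,s)$, where $s\ge0$.

\begin{enumerate}
\item Compute $\widehat\Sigma_\gamma$ in case (i) for each $\gamma\in\{0,\frac1N,\dots,1-\frac1N\}$. Discard $\gamma$ if the run aborts or its output is not positive semidefinite.
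\item Let $\mathcal V$ contain the coordinate vectors and, for each remaining pair $\gamma,\gamma'$, a vector attaining the maximum in $\rho(\widehat\Sigma_\gamma,\widehat\Sigma_{\gamma'})$.
\item Let $\widehat F^X_v$ and $\widehat F^Y_v$ be the empirical distribution functions of $|v^\top x_i|$ and $|v^\top y_i|$ over $N<i\le2N$. Put $\delta_\gamma=5b^2\sqrt{D/N}/(1-\gamma)$ and $r=6\sqrt{\ell/N}$. Accept $\gamma$ if, for each $v\in\mathcal V$, there is an integer $h$ with $|h|\le N\delta_\gamma$ such that
\begin{equation}\label{eqn:accept}
\big\|\widehat F^X_v-\gamma\widehat F^Y_v-(1-\gamma)\Phi_s\big\|_\infty\le r,\qquad s=e^{h/N}v^\top\widehat\Sigma_\gamma v.
\end{equation}
\item Return the smallest and largest accepted values, $\gamma_-$ and $\gamma_+$.
\end{enumerate}
This procedure takes polynomially many operations and evaluations of $\Phi_s$. It needs no lower bound on $\alpha$.

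Let $F_v$ be the distribution function of $|v^\top y|$ under $P_B$. We measure how far the background is from an affine combination of two centered Gaussians by
\[
\omega=\max_{v\text{ a coordinate vector}}\ \inf_{\lambda\in\RR,\ s,s'\ge0}\|F_v-\lambda\Phi_s-(1-\lambda)\Phi_{s'}\|_\infty.
\]

\begin{theorem}\label{thm:tune}
Assume \eqref{eqn:model} with $P=\cN(0,\Sigma)$ and $\alpha^2N\ge4b^{60}D$. With probability at least $1-2N^{-2}$, some value is accepted and
\[
\min_{\gamma\in\{\gamma_-,\gamma_+\}}\rho(\widehat\Sigma_\gamma,\Sigma)\le Cb^2\sqrt{\frac D{\alpha^2N}}+C\Big(\frac{\log N}{\alpha^2N}\Big)^{1/4}.
\]
On the same event, $\omega|\gamma_\pm-\gamma^*|\le12\sqrt{\ell/N}$, and the conclusion of Theorem~\ref{thm:main} holds at every grid value with $\varepsilon\le b^{-30}$.
\end{theorem}

See Appendix~\ref{pf:tune} for the proof. Up to logarithms, relative error $t$ is reached with $\alpha^{-2}(D/t^2+1/t^4)$ observations. Not knowing $\gamma$ is therefore free when $D\ge t^{-2}$. If $\omega$ is bounded away from zero, the second statement shows that both candidates attain the rate for known $\gamma$, up to logarithms.

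\section{Lower bounds}\label{sec:lower}
The following bounds apply to all procedures, whatever their running time.

\begin{theorem}\label{thm:lower}
Let $D\ge2$, $0<\alpha_0\le1/2$ and $N'=\min(n,m)$. Consider instances of \eqref{eqn:model} in which $P$ is a centered Gaussian.
\begin{enumerate}
\item[(a)] For any procedure that returns two matrices, there is an instance with $\alpha=\alpha_0$ on which, with probability at least $1/2$, both have error $\rho\ge c\min\{1,\sqrt{D/(\alpha_0^2N')}\}$.
\item[(b)] For any such procedure, there is an instance with $\alpha\in[\alpha_0/6,\alpha_0]$ on which, with probability at least $1/2$, both have error $\rho\ge c\min\{1,(\alpha_0^2N')^{-1/4}\}$.
\item[(c)] There are two instances, with $\alpha=\alpha_0$ and $\alpha=\alpha_0/2$, that have the same $(P_F,P_B)$ and whose targets are at distance $\log4$. Hence no single estimate is consistent for all backgrounds when $\alpha$ is unknown.
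\end{enumerate}
\end{theorem}

See Appendix~\ref{pf:lower} for the proof. Together, the three theorems determine the minimax error for a centered Gaussian component up to logarithms, both when $\gamma$ is known and when it is not. In each case a polynomial-time procedure attains it.

\section{Discussion}
We have shown that a background sample can replace a background model. When the foreground is a mixture of the background and a specific component, suitable weights make the relative likelihood accurate for every background, at nearly the best possible rate. In this setting $\gamma$ is a parameter of the population. For a centered Gaussian component, the data narrow its choice to two candidates.

Several questions remain. First, we have not optimized the logarithms. The sample size condition in case (i) contains the factor $\log^{120}N$, so the stated thresholds are not meant for practical use, and we report no experiments. We also have not analyzed rounding errors.

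Second, we do not know whether the factor $\alpha^{-8}$ in case (ii) can be lowered to $\alpha^{-2}$. Our rule for $\gamma$ also uses the Gaussian shape and the zero mean of the specific component. Other families may need more candidates or have different rates.

Finally, model \eqref{eqn:model} describes a foreground that contains an extra subpopulation. It does not cover a signal that is added to every background observation, as in superimposed images. Missing entries are also outside the present theory.

\section{Appendix}
\subsection{Concentration of points and signs}
We use two standard inequalities.
\begin{itemize}
\item \emph{Matrix Bernstein} \citep{tropp}. If $Z_i$ are independent centered symmetric $D\times D$ matrices with $\|Z_i\|\le L$ and $\|\sum_i\EE Z_i^2\|\le V$, then $\Pr(\|\sum_iZ_i\|\ge t)\le2D\exp(-t^2/(2V+2Lt/3))$.
\item \emph{Vapnik--Chervonenkis} \citep{devroye}. For $s$ independent observations and a class of sets of VC dimension $h$, all empirical frequencies are within $C\sqrt{(h+\log(1/\delta))/s}$ of their means with probability at least $1-\delta$.
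\end{itemize}

Here and in Appendix~\ref{pf:main}, the constants $C$ and $C_1$ do not depend on $C_0$, which is chosen last. Both cases of Theorem~\ref{thm:main} give
\begin{equation}\label{eqn:standing}
\varepsilon\le b^{-3}R^{-3/2},\qquad |a-\alpha|\le\alpha/100,\qquad \alpha^2N\ge D/\varepsilon^2\ge b^6R^3D.
\end{equation}
Put $\eta_0=C_1b\sqrt\ell\,\varepsilon$ for a large constant $C_1$, so that $\eta_0\le R^{-3/2}$. For $1\le j\le R$ put $\eta_j=1/R$.

Generate each $x_i$ by first choosing its mixture component. Let $S$ be the set of indices $i$ for which the coin shows heads and $x_i$ comes from $P$. Put $S_j=S\cap T_j$, and let $\nu_j[\cdot]$ denote the average over $S_j$.

\begin{lemma}\label{lem:regular}
With probability at least $1-N^{-7}$, the following hold for $0\le j\le R$. The size $|S_j|$ is within $1\%$ of $\alpha|T_j|/2$, every $i\in S_j$ has $z_iz_i^\top\preceq bD\,\Sigma$, and for every $Q\succeq0$, with $t=\tr(Q\Sigma)$,
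\begin{align}
\big|\nu_j[z^\top Qz]-t\big|&\le\eta_jt,\label{eqn:Q1}\\
\nu_j[(z^\top Qz-bt)_+]&\le\eta_jt.\label{eqn:Q2}
\end{align}
In case (i), if $t>0$ and $u>0$, then also
\begin{equation}\label{eqn:Q3}
\nu_j[\one\{z^\top Qz\le u\}]\le2K\sqrt{2u/t}+2\eta_j.
\end{equation}
\end{lemma}
\begin{proof}
The size $s=|S_j|$ is binomial with mean $\alpha|T_j|/2\ge\alpha N/(8R)\ge bD$, so the first claim follows from the Chernoff bound. Condition on $S$. The points in $S_j$ are then independent draws from $P$, and they lie in the range of $\Sigma$. After restricting to this range and whitening, we may assume that $\Sigma$ is the identity in dimension at most $D$.

Applying (A1) to the coordinates gives $P(\|z\|^2>uD)\le2De^{-\sqrt u/K}$. We have $\sqrt b/K\ge\sqrt{C_0}\,\ell$ and $D,K^2\le N$. Hence all points satisfy $\|z_i\|^2\le bD$ with probability at least $1-N^{-10}$. For the same reason, $\EE\|z\|^2\one\{\|z\|^2>bD\}$ and $\EE((v^\top z)^2-b)_+$ are at most $1/N$ for every unit vector $v$.

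Apply matrix Bernstein to $zz^\top\one\{\|z\|^2\le bD\}$, and apply the VC inequality to the slabs $\{|v^\top z|\le u\}$, which have VC dimension $O(D)$. With probability at least $1-N^{-9}$, for all unit $v$ and all $u>0$,
\[
\big|\nu_j[(v^\top z)^2]-1\big|\le Cb\sqrt{D\ell/s},\qquad
\big|\nu_j[\one\{|v^\top z|\le u\}]-P(|v^\top z|\le u)\big|\le C\sqrt{D\ell/s}.
\]
Integrating the second bound gives $\nu_j[\min\{(v^\top z)^2,b\}]\ge1-Cb\sqrt{D\ell/s}$. Subtracting this from the first gives $\nu_j[((v^\top z)^2-b)_+]\le Cb\sqrt{D\ell/s}$. Now $D/s\le5\varepsilon^2$ for $j=0$, and $D/s\le9R\varepsilon^2$ for $j\ge1$. These errors are therefore at most $\eta_0$ for $j=0$, and at most $\sqrt R\,\eta_0\le\eta_j$ for $j\ge1$.

If $t=0$, then $z^\top Qz=0$ on $S_j$. Otherwise $z^\top Qz=t\sum_lp_l(v_l^\top z)^2$ for unit vectors $v_l$ and a probability vector $p$. Convexity gives \eqref{eqn:Q1} and \eqref{eqn:Q2}. Markov's inequality gives $\one\{z^\top Qz\le u\}\le2\sum_lp_l\one\{(v_l^\top z)^2\le2u/t\}$, and (A2) then yields \eqref{eqn:Q3}. A union bound over the $R+1\le N$ batches completes the proof.
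\end{proof}

\begin{lemma}\label{lem:signs}
Let $A_i\succeq0$, $i\in T_j$, be matrices of size at most $D$ that are determined by $S$, the points and the signs outside $T_j$. Suppose that $\|A_i\|\le bD$ and $\|\sum_iA_i\|\le2bN$. Then, with probability at least $1-N^{-8}$,
\begin{equation}\label{eqn:signs}
\Big\|\sum_{i\in T_j}\xi_iA_i-\sum_{i\in S_j}A_i\Big\|\le\eta_0\alpha N.
\end{equation}
\end{lemma}
\begin{proof}
Given $i\notin S$, the point $z_i$ has law $P_B$ whatever its sign is. Hence the signs are independent conditionally on $S$ and all the points. They equal $1$ on $S$. Off $S$, a sign equals $1$ with probability $\gamma^*/(1+\gamma^*)$ and $-\gamma$ otherwise, so its mean is $(\gamma^*-\gamma)/(1+\gamma^*)$. We have $\|\sum_iA_i^2\|\le2b^2DN$. Matrix Bernstein therefore bounds the left side of \eqref{eqn:signs} by
\[
2bN|\gamma-\gamma^*|+Cb\big(\sqrt{DN\ell}+D\ell\big)\le\eta_0\alpha N.\qedhere
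\]
\end{proof}

We apply Lemma~\ref{lem:signs} each time the algorithm reads signs.
\begin{itemize}
\item After a call $w=\mathrm{Trim}(\cdot,U)$, take $A_i=w_iU^{-1/2}z_iz_i^\top U^{-1/2}$. Trim enforces both norm bounds. It also places every point of positive weight in the range of $U$, so that $U^{1/2}A_iU^{1/2}=w_iz_iz_i^\top$. On $T_0$ we take $A_i=w_i$ as well.
\item In Flatten, take $A_i=\one\{\tau_i>b^5k\}$ in each pass. Consider the run in which step 2 is skipped. It has at most $N$ passes and does not depend on the signs in $T_j$. The actual run agrees with it until step 2 ends the call, so it suffices to apply the lemma to these passes.
\end{itemize}
This makes at most $N^2$ applications. With probability at least $1-N^{-3}$, all of them succeed and Lemma~\ref{lem:regular} holds. We work on this event from now on, and the remaining argument is deterministic. For $j\ge1$, we record that
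\begin{equation}\label{eqn:batch}
0.97\le\frac{2|S_j|}{aN_0}\le1.03,\qquad \frac2{aN_0}\,\eta_0\alpha N\le9R\eta_0\le0.01.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
We first show that filtering spares the specific component. The next definition and lemma are used in two settings.
\begin{itemize}
\item In the \emph{main setting}, the index set is $I=T$, the batches are $j=1,\dots,R$, and $(\theta,\eta)=(b^{-2},1/R)$.
\item In the \emph{final setting}, $I=T_0$, the only batch is $j=0$, and $(\theta,\eta)=(2\eta_0/b,\eta_0)$.
\end{itemize}
In both settings, $\eta\le b\theta/2$ and $3b\theta\ell\le0.01$.

\begin{definition}
Nonzero weights $w\in[0,1]^I$ are \emph{faithful} if $\nu_j[w]\ge(|w|/|I|)^\theta$ for every batch $j$.
\end{definition}

Unit weights are faithful. This is the invariant of \citet{sift}, with a small exponent in place of $1/2$.

\begin{lemma}\label{lem:faithful}
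Let $w$ be faithful.
\begin{enumerate}
\item[(a)] For each batch, $\nu_j[w]\ge1-2\theta\ell$ and $(1-3b\theta\ell)\Sigma\preceq\nu_j[wzz^\top]\preceq(1+3b\theta\ell)\Sigma$. Moreover, $\Sigma\preceq(5/a)M_w$.
\item[(b)] If $\EE_w\psi>0$ and $\nu_j[\psi]\le\frac\theta2\EE_w\psi$ for every batch, then filtering with $\psi$ gives faithful weights.
\item[(c)] If $U\succeq\Sigma$, then $w'=\mathrm{Trim}(w,U)$ is faithful and $M_{w'}\preceq2bU$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $u=|w|/|I|$. From $|w|\ge\sum_j|S_j|\nu_j[w]$ we get $u\ge(\alpha/4)u^\theta$. Hence $u\ge(\alpha/4)^2\ge N^{-2}$, and $\nu_j[w]\ge N^{-2\theta}\ge1-2\theta\ell$. If $v^\top\Sigma v=1$, then \eqref{eqn:Q2} gives
\[
\nu_j[(1-w)(v^\top z)^2]\le b\,\nu_j[1-w]+\nu_j[((v^\top z)^2-b)_+]\le2b\theta\ell+\eta.
\]
With \eqref{eqn:Q1}, this proves the two-sided bound. Summing it over the batches gives $M_w\succeq0.99(\alpha/4)\Sigma\succeq(a/5)\Sigma$.

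(b) Let $w'$ be the new weights and put $h=\EE_w\psi/\psi_{\max}\in(0,1]$. Then $|w'|=(1-h)|w|$, while
\[
\nu_j[w-w']\le\nu_j[\psi]/\psi_{\max}\le\theta h/2\le\theta h\,\nu_j[w].
\]
Thus $w'\ne0$ and $\nu_j[w']\ge(1-\theta h)\nu_j[w]\ge(1-h)^\theta\nu_j[w]$.

(c) By Lemma~\ref{lem:regular}, the first step of Trim changes no weight on $S$. It can only lower $|w|$, so it preserves faithfulness. In each later step, $\EE_w\psi>b$. Since $v^\top\Sigma v\le1$, \eqref{eqn:Q2} gives $\nu_j[\psi]\le\eta\le b\theta/2$, and (b) applies. The surviving points lie in the range of $U$, so the stopping rule gives $M_{w'}\preceq2bU$.
\end{proof}

The next three lemmas concern the main setting.

\begin{definition}
A pair $(w,G)$ is \emph{certified} if $w$ is faithful and $0<v^\top M_wv\le18b\,v^\top\Sigma v$ for every nonzero $v\in G$.
\end{definition}

\begin{lemma}\label{lem:contract}
Let $w$ be faithful and $(w',G',U)=\mathrm{Contract}(w)$. Then $(w',G')$ is certified and $\Sigma\preceq U\preceq4.4\,\Sigma+N^{-2}M_w$.
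\end{lemma}
\begin{proof}
Initially $U\succeq\Sigma$ by Lemma~\ref{lem:faithful}(a). Suppose that this holds at the start of a round. The trimmed weights $w'$ are then faithful. By Lemma~\ref{lem:faithful}(a), \eqref{eqn:signs} and \eqref{eqn:batch},
\[
0.9\,\Sigma-0.01\,U\preceq\frac2{aN_0}\sum_{i\in T_j}\xi_iw_i'z_iz_i^\top\preceq1.1\,\Sigma+0.01\,U.
\]
The updated matrix therefore lies between $\Sigma$ and $2.2\,\Sigma+U/2$. After all rounds, $\Sigma\preceq U\preceq4.4\,\Sigma+5M_w/(aN^3)$. Since $10b/a\le N$, this proves the claim about $U$, and the last call to Trim gives
\[
M_{w'}\preceq9b\,\Sigma+N^{-2}M_w.
\]
A nonzero $v\in G'$ satisfies $0<N^{-2}v^\top M_wv\le\frac12v^\top M_{w'}v$. Hence $0<v^\top M_{w'}v\le18b\,v^\top\Sigma v$.
\end{proof}

\begin{lemma}\label{lem:flatten}
Let $(w^0,G)$ be certified and $w=\mathrm{Flatten}(w^0,G)$. Then $w$ is faithful. Moreover, either $|w|\le|w^0|/2$, or the quantities $k,\Pi,\tau$ computed from $(w,G)$ satisfy
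\begin{equation}\label{eqn:flat}
\tr\big(\Pi M_w^{-1/2}\Sigma M_w^{-1/2}\big)\le\Lambda k,\qquad \EE_w(\tau-b\Lambda k)_+\le\frac k{b^3\Lambda}.
\end{equation}
\end{lemma}
\begin{proof}
Consider a pass that starts from faithful weights $w$. The form $\Sigma$ is positive definite on $G$, and $\Sigma\preceq(5/a)M_w$. Hence $M_w^{1/2}$ is injective on $G$, the projection $\Pi$ has rank $k$, and $\EE_w\tau=k$. Write $\tau_i=z_i^\top Qz_i$ with $Q=M_w^{-1/2}\Pi M_w^{-1/2}$. Then $t=\tr(Q\Sigma)$ is the trace in \eqref{eqn:flat}, and $t\le5k/a$. If $k=0$, the call returns at step 3 and \eqref{eqn:flat} holds. Assume that $k\ge1$.

In case (ii), we already have $t\le\Lambda k$. In case (i), \eqref{eqn:signs} and \eqref{eqn:batch} show that the statistic in step 2 is within $0.04$ of $\nu_j[\one\{\tau>b^5k\}]$.

Suppose that the statistic exceeds $1/2$. Then \eqref{eqn:Q1} gives $t\ge b^5k/4$. By \eqref{eqn:Q3}, every batch $j'$ satisfies
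\[
\nu_{j'}[\one\{\tau\le2k\}]\le8Kb^{-5/2}+2\eta\le\theta/4.
\]
Markov's inequality gives $\EE_w\one\{\tau\le2k\}\ge1/2$. The filter in step 2 thus removes at least half of the weight, and it preserves faithfulness by Lemma~\ref{lem:faithful}(b).

Suppose instead that the statistic is at most $1/2$. Then $\nu_j[\one\{\tau\le b^5k\}]\ge0.46$, and \eqref{eqn:Q3} forces $t\le50K^2b^5k\le\Lambda k$.

In both cases of the theorem, step 3 is therefore reached only when $t\le\Lambda k$. If it returns, \eqref{eqn:flat} holds. If it filters, then \eqref{eqn:Q2} gives, for every batch $j'$,
\[
\nu_{j'}[(\tau-b\Lambda k)_+]\le\eta\Lambda k=\frac k{b^6\Lambda}\le\frac\theta2\cdot\frac k{b^3\Lambda}.
\]
By Lemma~\ref{lem:faithful}(b), the next pass again starts from faithful weights.
\end{proof}

We now prove the dichotomy that bounds the number of cycles.

\begin{lemma}\label{lem:halve}
Put $\beta=1/(b^4\Lambda^2)$. Let $(w^0,G)$ be certified, let $w=\mathrm{Flatten}(w^0,G)$, and let $(w',G',U)=\mathrm{Contract}(w)$. Then
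\[
|w'|<(1-\beta)|w^0|\qquad\text{or}\qquad k(w',G')\le k(w^0,G)/2.
\]
\end{lemma}
\begin{proof}
Assume that $|w'|\ge(1-\beta)|w^0|$. Weights never increase, so \eqref{eqn:flat} holds, $M_w\preceq2M_{w^0}$, and $k=k(w,G)\le k(w^0,G)$.

Let $H$ be the range of $M_w$. It contains the ranges of $\Sigma$ and $M_{w'}$. We work on $H$, and write
\[
\widetilde z_i=M_w^{-1/2}z_i,\qquad \widetilde\Sigma=M_w^{-1/2}\Sigma M_w^{-1/2},\qquad \widetilde M=M_w^{-1/2}M_{w'}M_w^{-1/2},\qquad \|f\|_*^2=f^\top\widetilde\Sigma f.
\]
Let $\mathcal E\subseteq H$ be spanned by the eigenvectors of $\widetilde M$ with eigenvalue below $2N^{-2}$, and let $\Pi'$ be the orthogonal projection onto $\mathcal E$. Put $k'=\dim\mathcal E$. Then $k'=\dim H-\dim G'\ge k(w',G')$. We show that $k'\le k/2$ by bounding $\tr(\Pi\Pi')$ from both sides.

\emph{Upper bound.} The matrix
\[
\Delta=\frac1{|w|}\sum_i(w_i-w_i')\widetilde z_i\widetilde z_i^\top=\Id_H-\frac{|w'|}{|w|}\widetilde M
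\]
is positive semidefinite and commutes with $\Pi'$. Its eigenvalues on $\mathcal E$ are at least $1/2$, so $\Delta\succeq\Pi'/2$. Using $\tau_i\le b\Lambda k+(\tau_i-b\Lambda k)_+$ and \eqref{eqn:flat}, we obtain
\begin{equation}\label{eqn:upper}
\tr(\Pi\Pi')\le2\tr(\Pi\Delta)=\frac2{|w|}\sum_i(w_i-w_i')\tau_i\le2\beta b\Lambda k+\frac{2k}{b^3\Lambda}=\frac{4k}{b^3\Lambda}.
\end{equation}

\emph{Lower bound.} For $g=M_w^{1/2}v$ with $v\in G$, certification of $(w^0,G)$ gives
\[
\|g\|^2=v^\top M_wv\le36b\,v^\top\Sigma v=36b\|g\|_*^2.
\]
Let $f\in\mathcal E$ be a unit vector. Since $w'$ is faithful, $\|f\|_*^2\le(5/a)f^\top\widetilde Mf\le10/(aN^2)\le1/(144b)$. The vector $f-\Pi f$ lies in $M_w^{1/2}G$, so
\begin{equation}\label{eqn:angle}
1=\|\Pi f\|^2+\|f-\Pi f\|^2\le\|\Pi f\|^2+72b\|\Pi f\|_*^2+\tfrac12.
\end{equation}
By \eqref{eqn:flat}, the matrix $\Pi\widetilde\Sigma\Pi$ has at most $k/4$ eigenvalues above $4\Lambda$. The corresponding eigenvectors lie in the range of $\Pi$. The vectors of $\mathcal E$ that are orthogonal to them form a subspace of dimension at least $k'-k/4$, on which $\|\Pi f\|_*^2\le4\Lambda\|\Pi f\|^2$. For a unit vector $f$ in this subspace, \eqref{eqn:angle} gives $\|\Pi f\|^2\ge1/(2+576b\Lambda)\ge1/(b^2\Lambda)$. Summing over an orthonormal basis yields
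\[
\tr(\Pi\Pi')\ge\frac{k'-k/4}{b^2\Lambda}.
\]
Comparison with \eqref{eqn:upper} gives $k'\le k/4+4k/b\le k/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:contract} and~\ref{lem:flatten}, every cycle starts and ends with a certified pair. Faithful weights satisfy $1\le|w|\le N$, so the first alternative of Lemma~\ref{lem:halve} occurs at most $\ell/\beta$ times. The second occurs at most $\log_2D+1$ times in a row before $k=0$. There are thus at most $(\ell/\beta+1)(\log_2D+2)$ cycles. Each reads $O(\ell)$ batches, so the algorithm needs at most $C\ell^3b^4\Lambda^2\le R$ batches and does not abort.

When $k(w,G)=0$, we have $\RR^D=G\oplus\ker M_w$ and $\ker M_w\subseteq\ker\Sigma$. Certification then gives $M_w\preceq18b\,\Sigma$ on all of $\RR^D$. By Lemma~\ref{lem:contract}, the last call to Contract returns a matrix with
\[
\Sigma\preceq U\preceq5\Sigma.
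\]

Now apply Lemma~\ref{lem:faithful} in the final setting, where $3b\theta\ell=6\eta_0\ell$. The trimmed weights on $T_0$ are faithful. Hence $\nu_0[wzz^\top]$ lies between $(1-6\eta_0\ell)\Sigma$ and $(1+6\eta_0\ell)\Sigma$, and $|\nu_0[w]-1|\le4\eta_0\ell$. Divide the numerator and denominator of \eqref{eqn:estimate} by $|S_0|\ge\alpha N/5$. By \eqref{eqn:signs}, the numerator then differs from $\nu_0[wzz^\top]$ by a matrix between $-5\eta_0U$ and $5\eta_0U$. The denominator differs from $\nu_0[w]$ by at most $5\eta_0$, and in particular it is positive. We conclude that
\[
\rho(\widehat\Sigma_\gamma,\Sigma)\le C\eta_0\ell=CC_1b\,\ell^{3/2}\varepsilon\le b^2\varepsilon.
\]

Each filter sets a positive weight to zero, so there are at most $N$ filters in the whole run. There are $O(R)=O(N)$ other steps. Each step takes $O(ND^2)$ operations and $O(1)$ eigendecompositions.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pcpca}}\label{pf:cor}
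\begin{proof}
Put $t=b^2\varepsilon\le1$. Part (a) holds because $\rho(\widehat\Sigma_\gamma,\Sigma)$ is finite.

For (b), the weighted objective is a positive multiple of the Gaussian log likelihood with sample covariance $\widehat\Sigma_\gamma\succ0$. Its maximizer replaces the $D-d$ smallest eigenvalues of $\widehat\Sigma_\gamma$ by their mean \citep{tipping}. By the Courant--Fischer theorem, these eigenvalues lie in $[e^{-t}\sigma^2,e^t\sigma^2]$. The replacement therefore moves the matrix by at most $2t$ in $\rho$.

For (c), the Kullback--Leibler divergence on the common range is at most $\frac D2(e^t-1-t)\le Dt^2/2$. Pinsker's inequality gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tune}}\label{pf:tune}
We first show that a mixture of two centered Gaussians can resemble a third only if its heavier component does.

\begin{lemma}\label{lem:three}
Let $s_0,s_1,s_2\ge0$, and let $\lambda_1\ge\lambda_2\ge0$ with $\lambda_1+\lambda_2=1$. If $\|\Phi_{s_0}-\lambda_1\Phi_{s_1}-\lambda_2\Phi_{s_2}\|_\infty\le u\le c$, then $|\log(s_1/s_0)|\le C\sqrt u$.
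\end{lemma}
\begin{proof}
If $s_0=0$, evaluation at $0$ shows that $s_1=0$. Otherwise rescale so that $s_0=1$, and put $f_i=(1+s_i)^{-1/2}$. For $Z\sim\cN(0,s_i)$,
\[
\EE\,e^{-Z^2/2}=f_i,\qquad \EE\,(1-Z^2)e^{-Z^2/2}=f_i^3.
\]
As functions of $|Z|$, the two integrands have total variation at most $1$ and $2$. Integration by parts gives $|\sum_i\lambda_if_i-f_0|\le u$ and $|\sum_i\lambda_if_i^3-f_0^3|\le2u$, with sums over $i=1,2$. Since $f_0^2=1/2$,
\[
\sum_i\lambda_i(f_i-f_0)^2(f_i+2f_0)=\Big(\sum_i\lambda_if_i^3-f_0^3\Big)-3f_0^2\Big(\sum_i\lambda_if_i-f_0\Big)\le\frac72u.
\]
Both terms on the left are nonnegative and $\lambda_1\ge1/2$. Hence $|f_1-f_0|\le3\sqrt u$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tune}]
With probability at least $1-N^{-2}$, Theorem~\ref{thm:main} holds at every grid value with $\varepsilon\le b^{-30}$. The set $\mathcal V$ has at most $2N^2$ elements and is independent of the observations used in step 3. An empirical distribution function of $N$ observations has uniform error above $u$ with probability at most $2e^{-2Nu^2}$ \citep{massart}. With probability at least $1-8N^{-6}$, all the functions in step 3 therefore have error at most $r/3$. We work on the intersection of these events.

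\emph{A value near $\gamma^*$ is accepted.} Put $\gamma_1=\lfloor N\gamma^*\rfloor/N$ and $a_1=1-\gamma_1\in[\alpha,2\alpha]$. At $\gamma_1$ we have $\varepsilon\le2\sqrt{D/N}/\alpha\le b^{-30}$, so
\[
\rho(\widehat\Sigma_{\gamma_1},\Sigma)\le\tfrac45\delta_{\gamma_1}\le\delta_{\gamma_1}-1/N.
\]
For each $v$, some value $s$ allowed in \eqref{eqn:accept} thus has $|\log(s/v^\top\Sigma v)|\le1/N$. It follows that $\|\Phi_s-\Phi_{v^\top\Sigma v}\|_\infty\le1/N$. The population version of the function in \eqref{eqn:accept} is
\begin{equation}\label{eqn:population}
\alpha\Phi_{v^\top\Sigma v}+(\gamma^*-\gamma)F_v-(1-\gamma)\Phi_s.
\end{equation}
At $\gamma=\gamma_1$ it equals $\alpha(\Phi_{v^\top\Sigma v}-\Phi_s)+(\gamma^*-\gamma_1)(F_v-\Phi_s)$, whose norm is at most $2/N\le r/3$. Hence $\gamma_1$ is accepted.

\emph{One extreme value is accurate.} Write $\gamma_1=\pi_-\gamma_-+\pi_+\gamma_+$ as a convex combination, and put $\lambda_\pm=\pi_\pm(1-\gamma_\pm)/a_1$. Then $\lambda_-+\lambda_+=1$. Let $\widehat\gamma\in\{\gamma_-,\gamma_+\}$ be a value whose coefficient $\lambda$ is at least $1/2$. Then $1-\widehat\gamma\ge a_1/2$, so $\delta_{\widehat\gamma}\le2\delta_{\gamma_1}$.

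Let $v\in\mathcal V$ attain $\rho(\widehat\Sigma_{\widehat\gamma},\widehat\Sigma_{\gamma_1})$. Let $s_1,s_-,s_+$ be the variances with which $\gamma_1,\gamma_-,\gamma_+$ pass \eqref{eqn:accept} at $v$. Since $\widehat F^X_v-\gamma\widehat F^Y_v$ is affine in $\gamma$,
\[
\|\Phi_{s_1}-\lambda_-\Phi_{s_-}-\lambda_+\Phi_{s_+}\|_\infty\le2r/a_1\le2r/\alpha.
\]
Lemma~\ref{lem:three} now gives $\rho(\widehat\Sigma_{\widehat\gamma},\widehat\Sigma_{\gamma_1})\le\delta_{\widehat\gamma}+\delta_{\gamma_1}+C\sqrt{r/\alpha}$. Therefore $\rho(\widehat\Sigma_{\widehat\gamma},\Sigma)\le4\delta_{\gamma_1}+C\sqrt{r/\alpha}$, which is the stated bound.

\emph{Location of the accepted values.} If $\gamma\ne\gamma^*$ is accepted, then for each coordinate vector $v$ there is an $s$ for which \eqref{eqn:population} has norm at most $2r$. Dividing \eqref{eqn:population} by $\gamma^*-\gamma=(1-\gamma)-\alpha$ gives $F_v$ minus an affine combination of $\Phi_s$ and $\Phi_{v^\top\Sigma v}$. Hence $\omega|\gamma-\gamma^*|\le2r$.
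\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
\begin{proof}
Let $\Gamma=\cN(0,\Id_D)$ and $P=\cN(0,\Id_D-uvv^\top)$, where $v$ is a unit vector and $0<u\le1/2$. The density $L_u=dP/d\Gamma$ is at most $\sqrt2$. For fixed $v$, a Gaussian integral gives $\EE_\Gamma L_uL_{u'}=(1-uu')^{-1/2}$. Accordingly, the Hermite expansion of $L_u$ has the form $1+\sum_{k\ge1}u^kh_k$, where the $h_k$ are orthogonal in $L^2(\Gamma)$ and have norm at most $1$.

We choose the instance so that only the smaller sample is informative.
\begin{itemize}
\item If $n\le m$, take $P_B=\Gamma$ and $P_F=\Gamma+\kappa(P-\Gamma)$ with $\kappa\le1/2$. Then \eqref{eqn:model} holds with $\alpha=\kappa$.
\item If $n>m$, take $P_F=\Gamma$ and $P_B=\Gamma-\kappa(P-\Gamma)$ with $\kappa\le1$. Then \eqref{eqn:model} holds with $\alpha=\kappa/(1+\kappa)$.
\end{itemize}
In both cases, the $N'$ informative observations have density $1\pm\kappa(L_u-1)\ge1/2$ with respect to $\Gamma$.

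(a) Choose $\kappa\le2\alpha_0$ so that $\alpha=\alpha_0$, and let $u=\min\{\frac12,\frac14\sqrt{D/(\alpha_0^2N')}\}$. A volume argument gives $J=2^{D+4}$ unit vectors whose pairwise inner products satisfy $(v^\top v')^2\le1-c_1$, for an absolute constant $c_1\in(0,1)$. Their targets are at pairwise distance at least $\log(1+c_1u)\ge c_1u/2$. Each output is therefore at distance less than $c_1u/4$ from at most one target.

Draw $v$ uniformly from these vectors. One observation has $\chi^2$ divergence at most $\kappa^2u^2$ from $\Gamma$. The mutual information between $v$ and the data is thus at most $4N'\alpha_0^2u^2\le D/4$. By Fano's inequality for lists of size two, the probability that some output is at distance less than $c_1u/4$ from the true target is at most
\[
\frac{D/4+\log2}{\log(J/2)}\le\frac12.
\]

(b) Fix $v$ and put $u=\frac1{11}\min\{1,(\alpha_0^2N')^{-1/4}\}$. For $j=1,\dots,5$, use the parameters $(\alpha_0/j,\,ju)$ in place of $(\kappa,u)$. All five instances have $\alpha\in[\alpha_0/6,\alpha_0]$, and their targets are at pairwise distance at least $u$. Their densities are
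\[
1\pm(\alpha_0u\,h_1+g_j),\qquad \|g_j\|_{L^2(\Gamma)}\le6\alpha_0u^2,
\]
so the first-order term does not depend on $j$. The $\chi^2$ divergence from instance $1$ is therefore at most $288\alpha_0^2u^4$ per observation. By Pinsker's inequality, the law of the data is within total variation distance $12\alpha_0u^2\sqrt{N'}\le1/10$ of its law under instance $1$. Two outputs are at distance less than $u/2$ from at most two of the five targets. The average probability of coming this close to the true target is hence at most $2/5+1/10=1/2$.

(c) Let $P_1=\cN(0,\Id_D+3vv^\top)$ and $P_2=\Gamma$. Then $dP_2/dP_1\le2$, so $P_B=2P_1-P_2$ is a probability measure. Since $P_1=(P_2+P_B)/2$,
\[
\alpha_0P_1+(1-\alpha_0)P_B=\frac{\alpha_0}2P_2+\Big(1-\frac{\alpha_0}2\Big)P_B.
\]
The covariances of $P_1$ and $P_2$ are at distance $\log4$.
\end{proof}

\end{document}
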